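\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title[Composition functionals on all time scales]{Composition functionals
on all time scales: reduction to finitely many gaps and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how to tell whether a composition of delta integrals, with fixed
end-points, has a minimizer on every time scale from $0$ to $1$. We show
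that each such time scale gives the same delta integrals of polynomials of
degree at most $n\geq1$ as some time scale with at most $5n-1$ gaps. The
linear order is optimal. Consequently, if the Lagrangians are
$(x^\Delta)^2$ and expressions $p(t)x^\Delta+r(t)$ with polynomial
coefficients of degree at most $d$, only time scales with at most $10d+4$
gaps need to be examined. For rational data the question is then
decidable. It becomes undecidable once terms $t^jx^\sigma$ are admitted,
although on a real interval these terms can be removed by integration by
parts.
\end{abstract}

\maketitle

\section{Introduction}

The calculus of variations on time scales \cite{B,BP} treats continuous,
discrete and mixed problems together. Malinowska and Torres \cite{MT}
extended it to the composition functionals of \cite{CLP}, that is, to
functions of several integrals. Nabla and delta-nabla versions followed
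\cite{DT,MT2}; see \cite{DT2} for a survey. These works give necessary
conditions whose form is the same on all time scales. Solvability, however,
depends on the time scale: the Euler-Lagrange equation of the product
\begin{equation}\label{product}
\left(\int_0^1(x^\Delta(t))^2\Delta t\right)
\left(\int_0^1tx^\Delta(t)\Delta t\right),\qquad x(0)=0,\quad x(1)=1,
\end{equation}
has a solution on the real interval and none on $\{0,\frac12,1\}$
\cite[Example~3.6]{MT}. Which time scales must one try in order to see
everything that a given problem can do? Can one decide whether it has a
solution on all of them? We have not found these questions in the
literature.

For problems such as \eqref{product} the answer comes from a moment problem
in which the unknown is the time scale. We prove that $n$ moments can always
be matched with at most $5n-1$ gaps. The closest earlier results that we
know are Gauss quadrature with the Markov--Krein theory of principal
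representations \cite{KN}, and the theorems of Rosen, Scholten and Vinzant
\cite{RSV} on step functions with few jumps. They rest on convexity. The
moment vectors of time scales do not form a convex set when $n\geq3$
(Remark~\ref{rem:limits}), and we use a second variation with respect to the
time scale instead.

For Lagrangians that also contain terms linear in $x^\sigma$ we prove that
no decision procedure exists. Like the theorems of Hatami and Norine
\cite{HN} on graph densities and of Debus and Schabert \cite{DS} on
inequalities between power sums, ours is a reduction from Hilbert's tenth
problem. Power sums of gap lengths would be available directly if the
graininess were allowed in the integrands, but our Lagrangians do not contain
it. In fact, polynomial inequalities between the moments alone turn out to be
decidable, so the reduction has to use the variational problem itself.

Section~\ref{sec:prm} fixes the notation. In Section~\ref{sec:equiv} we
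bound the number of gaps (Theorem~\ref{thm:gaps}). In
Section~\ref{sec:without} the bound is transferred to variational problems
(Theorem~\ref{thm:transfer}) and yields an algorithm
(Corollary~\ref{cor:dec}). There we also find all time scales on which
\eqref{product} has a weak local minimizer. Section~\ref{sec:with} contains
the undecidability result (Theorem~\ref{thm:und} and
Corollary~\ref{cor:und}).

\section{Preliminaries}
\label{sec:prm}

We use the standard delta calculus \cite{BP}. Intervals are real intervals,
and a \emph{time scale} always means a closed set $\T$ with
$\{0,1\}\subset\T\subset[0,1]$. As usual, $\sigma$ is the forward jump,
$\mu(t)=\sigma(t)-t$, $x^\sigma=x\circ\sigma$, and $\T^\kappa$ is obtained
from $\T$ by removing the point $1$ if it is isolated. The space of real
polynomials of degree at most $n$ is denoted by $\cP_n$.

\begin{definition}
A \emph{gap} of $\T$ is a connected component of $[0,1]\setminus\T$. We
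write $I_\T(u)=\int_0^1u(t)\Delta t$ and call $m_j=I_\T(t^j)$ the
\emph{moments} of $\T$.
\end{definition}

If $u$ is continuous on $[0,1]$, then \cite{CV}
\begin{equation}\label{integral}
I_\T(u)=\int_0^1u(s)\,ds-\sum_{(a,b)}\int_a^b\bigl(u(s)-u(a)\bigr)ds,
\end{equation}
where the sum is over the gaps. In particular,
\begin{equation}\label{gamma}
\gamma:=1-2m_1=\sum_{(a,b)}(b-a)^2=\int_0^1\mu(t)\Delta t.
\end{equation}
Thus $\gamma=0$ only for $\T=[0,1]$, and $m_1$ strictly decreases when $\T$
is replaced by a smaller time scale. We also recall that a nonnegative
rd-continuous function with zero delta integral vanishes on $\T^\kappa$.

In variational problems we assume that $\T$ has at least three points. A
function $x\in C^1_{rd}$ is \emph{admissible} if $x(0)=0$ and $x(1)=1$.
Given smooth Lagrangians $f_0,\dots,f_N$ of the variables $(t,y,v)$, put
\begin{equation}\label{vp}
\cF_i[x]=\int_0^1f_i(t,x^\sigma(t),x^\Delta(t))\Delta t,\qquad
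\cL[x]=H(\cF[x]),
\end{equation}
where $\cF=(\cF_0,\dots,\cF_N)$. The function $H$ is of class $C^1$ on an
open set, and $\cL$ is considered on the admissible functions for which it
is defined. Weak local minimizers refer to the norm
$\sup_{\T^\kappa}|x^\sigma|+\sup_{\T^\kappa}|x^\Delta|$. Maximizers are
covered by changing the sign of $H$.

\begin{definition}
An admissible function $x$ is an \emph{extremal} if
$\frac{d}{d\varepsilon}\cL[x+\varepsilon\eta]|_{\varepsilon=0}=0$ for all
$\eta\in C^1_{rd}$ with $\eta(0)=\eta(1)=0$.
\end{definition}

\begin{lemma}[Dubois-Reymond lemma \cite{B}]\label{lem:DR}
An rd-continuous function $G$ satisfies $\int_0^1G\eta^\Delta\Delta t=0$ for
all $\eta\in C^1_{rd}$ with $\eta(0)=\eta(1)=0$ exactly when it is constant
on $\T^\kappa$.
\end{lemma}

As in the proof of \cite[Theorem~3.2]{MT}, it follows that extremals are
characterized by the Euler-Lagrange equation in integral form,
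\begin{equation}\label{EL}
\sum_{i=0}^NH_i'(\cF[x])\left(f_{iv}-\int_0^tf_{iy}\,\Delta\tau\right)
=\text{const}\quad\text{on }\T^\kappa,
\end{equation}
where the partial derivatives of $f_i$ are evaluated along $x$.

Finally, we need two results from logic. Tarski's theorem \cite{Ta} gives an
algorithm that eliminates the quantifiers from any first-order formula over
the ordered field $\R$ with rational coefficients, and so decides any such
sentence. Sun's refinement \cite{Sun} of the
Davis--Putnam--Robinson--Matiyasevich theorem states that no algorithm
decides whether a polynomial in $\Z[X_1,\dots,X_{11}]$ has a zero in
$\Z^{11}$.

\section{Equivalent time scales}
\label{sec:equiv}

Let $V$ be a finite-dimensional space of continuous functions on $[0,1]$.

\begin{definition}
Time scales $\T$ and $\mathbb{S}$ are \emph{$V$-equivalent} if
$I_\T(u)=I_{\mathbb S}(u)$ for all $u\in V$. We denote by $g(V)\leq\infty$
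the least $g$ such that every time scale is $V$-equivalent to one with at
most $g$ gaps.
\end{definition}

\begin{theorem}\label{thm:gaps}
If the elements of $V$ are real analytic near $[0,1]$, then $g(V)$ is
finite. Moreover,
\[
n/2\leq g(\cP_n)\leq5n-1\qquad\text{for all }n\geq1.
\]
\end{theorem}

The difficulty lies in long chains of isolated points, which first-order
conditions do not exclude. The next lemma serves to control them. For a
function $\phi$ put
\[
S_\phi=3(\phi')^2-2\phi\phi''.
\]
If $\phi=p'$, this is $-2\phi^2$ times the Schwarzian derivative of $p$. We
use its classical relation to the convexity of $\phi^{-1/2}$.

\begin{lemma}\label{lem:S}
Let $a<b<c$ and let $\phi$ be analytic near $[a,c]$, with
\[
\phi(b)>0,\qquad\int_a^b\phi(s)\,ds=(c-b)\phi(b),\qquad
(c-b)\phi'(b)\geq2\phi(b).
\]
If $\phi$ has at most one zero in $(a,b)$, counted with multiplicity, then
$S_\phi$ is negative at some point of $(a,b)$ and positive at some point of
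$(b,c)$.
\end{lemma}

\begin{proof}
Where $\phi>0$, the function $y=\phi^{-1/2}$ satisfies
$y''=\frac14\phi^{-5/2}S_\phi$. Its tangent at $b$ is
\[
l(s)=y(b)\left(1-\frac{s-b}{\theta}\right),\qquad
\theta=\frac{2\phi(b)}{\phi'(b)}\in(0,c-b].
\]

Suppose that $S_\phi\leq0$ on $(b,c)$. On every interval
$[b,c']\subset[b,c]$ on which $\phi>0$, concavity gives $y\leq l\leq y(b)$,
and hence $\phi\geq\phi(b)$. So $\phi$ cannot have a first zero in $(b,c]$.
We obtain $0<y(c)\leq l(c)\leq0$, a contradiction.

Suppose next that $S_\phi\geq0$ on $(a,b)$. Let $a'$ be the zero of $\phi$
in $(a,b)$, or $a'=a$ if there is none. Such a zero is simple, so $\phi<0$
on $(a,a')$. On $(a',b]$ convexity gives $y\geq l>0$. Therefore
\[
(c-b)\phi(b)\leq\int_{a'}^b\phi(s)\,ds<\int_{-\infty}^b\frac{ds}{l(s)^2}
=\theta\phi(b),
\]
which contradicts $\theta\leq c-b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
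Enlarging $V$ if necessary, we take a basis $1,u_1,\dots,u_n$ with $n\geq1$.
We also choose an analytic function $u_{n+1}\notin V$. Then
$u_1',\dots,u_{n+1}'$ are linearly independent. For $V=\cP_n$ we take
$u_j=t^j$. Let $M\subset\R^n$ be the set of the vectors
$(I_\T(u_1),\dots,I_\T(u_n))$ of all time scales.

\emph{Step 1: reduction to generic vectors.} The time scales with at most $k$
gaps are the sets $[0,1]\setminus\bigcup_i(a_i,b_i)$, where
$z=(a_1,b_1,\dots,a_k,b_k)$ lies in the simplex
\[
\Sigma_k=\{0\leq a_1\leq b_1\leq a_2\leq\dots\leq b_k\leq1\}.
\]
Let $J_u(z)$ be the corresponding value of \eqref{integral}. Then
\begin{equation}\label{partials}
\frac{\partial J_u}{\partial a_i}=(b_i-a_i)u'(a_i),\qquad
\frac{\partial J_u}{\partial b_i}=u(a_i)-u(b_i).
\end{equation}
Put $\Phi_k=(J_{u_1},\dots,J_{u_n})$ and $M_k=\Phi_k(\Sigma_k)$. The sets
$M_k$ are compact and increasing. Their union is dense in $M$, as one sees by
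truncating the sum in \eqref{integral}.

For $k\geq n$, the Jacobian of $\Phi_k$ with respect to $a_1,\dots,a_n$ is
\[
\det\bigl(u_j'(a_i)\bigr)_{i,j=1}^n\prod_{i=1}^n(b_i-a_i).
\]
This function is analytic and not identically zero on $[0,1]^{2k}$. Hence
$\Phi_k$ is a submersion on a dense open subset of $\Sigma_k$, and $M_k$ is
the closure of its interior. On the other hand, $M_k$ has measure zero when
$2k<n$. This proves the lower bound.

Call $m\in\R^n$ \emph{generic} if, for every $k$, it is a regular value of
the restriction of $\Phi_k$ to every relatively open face of $\Sigma_k$,
including the interior. By Sard's theorem almost every $m$ is generic. The
generic points of $\bigcup_kM_k$ are therefore dense in $M$. Since each $M_g$
is closed, it suffices to find one $g$ such that $M_g$ contains all of them.

\emph{Step 2: optimality conditions.} Fix a generic $m\in\bigcup_kM_k$ and
let $k$ be least with $m\in M_k$. We may assume $k\geq2$. As in the classical
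theory \cite{KN}, we extremize one more moment: let $z$ minimize
$J_{u_{n+1}}$ on the compact set $\{z\in\Sigma_k:\Phi_k(z)=m\}$. By the
choice of $k$, we have $a_i<b_i$ for all $i$.

Let $E$ be the tangent space of the open face containing $z$. Since
$d\Phi_k(z)$ maps $E$ onto $\R^n$, the gradients of the equality constraints
and of the active inequalities are linearly independent. The inequalities are
affine. The first- and second-order multiplier rules
\cite[Theorems~12.1 and 12.5]{NW} thus give a function
$p=u_{n+1}+\sum_{j\leq n}\lambda_ju_j$ such that:
\begin{itemize}
\item[(a)] $dJ_p(z)\xi\geq0$ whenever $z+\varepsilon\xi\in\Sigma_k$ for
small $\varepsilon>0$;
\item[(b)] $d^2J_p(z)$ is positive semidefinite on
$E\cap\ker d\Phi_k(z)$, a subspace of codimension $n$ in $E$.
\end{itemize}
The function $\phi=p'$ is not identically zero.

\emph{Step 3: pairs of consecutive gaps.} For odd $i<k$ consider the
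intervals $O_i=(a_i,b_{i+1})$. They are disjoint, and there are
$\lfloor k/2\rfloor$ of them. Let
$\xi_i=\partial_{b_i}+\partial_{a_{i+1}}$. We claim that each $O_i$ has at
least one of the following properties:
\begin{itemize}
\item[(I)] $\phi$ has at least two zeros in $O_i$, counted with
multiplicity;
\item[(II)] $S_\phi(s)<0<S_\phi(s')$ for some $s<s'$ in $O_i$;
\item[(III)] $\xi_i\in E$ and $d^2J_p(z)(\xi_i,\xi_i)<0$.
\end{itemize}

If $b_i<a_{i+1}$, both coordinates can be moved in either direction. By (a)
and \eqref{partials}, $p(a_i)=p(b_i)$ and $\phi(a_{i+1})=0$. Rolle's theorem
gives (I).

Otherwise write $a=a_i$, $b=b_i=a_{i+1}$ and $c=b_{i+1}$. We have
$\xi_i\in E$. Applying (a) to $\pm\xi_i$ and to $\partial_{a_{i+1}}$, we get
\[
p(b)-p(a)=(c-b)\phi(b),\qquad\phi(b)\geq0.
\]
If $\phi(b)=0$, Rolle's theorem again gives (I). Let $\phi(b)>0$. As a
function of the common point $b$, $J_p$ equals $p(a)(b-a)+p(b)(c-b)$ plus a
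constant. Hence
\[
d^2J_p(z)(\xi_i,\xi_i)=(c-b)\phi'(b)-2\phi(b).
\]
If (I) and (III) both fail, Lemma~\ref{lem:S} applies and gives (II). The
claim is proved.

\emph{Step 4: counting.} Up to a constant, $J_p$ is a sum of terms that
involve one gap each. So the vectors $\xi_i$, $i$ odd, are mutually
orthogonal for $d^2J_p(z)$. This form is then negative definite on the span
of those $\xi_i$ that satisfy (III). By (b), there are at most $n$ of them.

If $V=\cP_n$, then $\phi$ has degree $n$, so at most $n/2$ intervals satisfy
(I). If $j\geq1$ intervals satisfy (II), then $S_\phi$ changes sign at least
$2j-1$ times. Since $\deg S_\phi\leq2n-2$, at most $n-1$ intervals satisfy
(II). Altogether $\lfloor k/2\rfloor\leq\frac52n-1$, and $k\leq5n-1$.

In the general case $\phi$ and $S_\phi$ belong to finite-dimensional spaces
of analytic functions that do not depend on $m$. In such a space the number
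of zeros in $[0,1]$ of a nonzero element, counted with multiplicity, is
bounded, by Hurwitz's theorem and the compactness of the unit sphere. The
same count therefore bounds $k$ independently of $m$.
\end{proof}

\begin{corollary}\label{cor:moments}
The vectors $(m_1,\dots,m_n)$ of all time scales form a compact
semialgebraic set. There is an algorithm that decides whether a polynomial
inequality in $m_1,\dots,m_n$ with rational coefficients holds on every time
scale.
\end{corollary}

\begin{proof}
The set is the image of $\Sigma_{5n-1}$ under an explicit polynomial map
with rational coefficients. Apply Tarski's theorem.
\end{proof}

\begin{remark}\label{rem:limits}
This set is not convex for $n\geq3$: the linear equation
$I_\T(t(t-\frac12)^2)=0$ holds only for $\{0,1\}$ and $\{0,\frac12,1\}$.
Also, analyticity cannot be weakened to smoothness in
Theorem~\ref{thm:gaps}. If $u\geq0$ is smooth and vanishes exactly on $\T$,
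then $I_{\mathbb S}(u)=0$ forces $\mathbb S\subset\T$, and
$I_{\mathbb S}(t)=I_\T(t)$ then forces $\mathbb S=\T$. We have not
determined the exact value of $g(\cP_n)$ for $n\geq3$.
\end{remark}

\begin{example}\label{ex:two}
We show that $g(\cP_2)=1$. Given $\T$, let $\ell=\sqrt\gamma$ and
$w(s)=\min\{t\in\T:t\geq s\}-s$. By \eqref{integral},
\[
\int_0^1w(s)\,ds=\frac{\ell^2}{2},\qquad
m_2=\frac13-2\int_0^1sw(s)\,ds.
\]
Let $w_a$ be the same function for the time scale with the single gap
$(a,a+\ell)$. The difference $w-w_0$ has integral zero. It is nondecreasing
on $(0,\ell)$ and nonnegative on $(\ell,1)$, so it can change sign only from
minus to plus. Similarly, $w-w_{1-\ell}$ has integral zero, is nonnegative on
$(0,1-\ell)$ and is nonpositive on $(1-\ell,1)$. Hence
\[
\int_0^1sw_0\,ds\leq\int_0^1sw\,ds\leq\int_0^1sw_{1-\ell}\,ds.
\]
By continuity, some $a\in[0,1-\ell]$ gives a time scale $\cP_2$-equivalent
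to $\T$. Explicitly,
\begin{equation}\label{onegap}
m_1=\frac{1-\ell^2}{2},\qquad m_2=\frac13-a\ell^2-\frac{\ell^3}{3}.
\end{equation}
For $\T=\{0,\frac12,1\}$ the gap is
$\bigl(\frac5{12}-\frac{\sqrt2}6,\frac5{12}+\frac{\sqrt2}3\bigr)$.
\end{example}

\section{Problems without $x^\sigma$}
\label{sec:without}

We now consider \eqref{vp} with
\begin{equation}\label{class}
f_0=v^2,\qquad f_i=p_i(t)v+r_i(t),\quad p_i,r_i\in\cP_d,\quad
i=1,\dots,N.
\end{equation}
This class contains the product, the quotient and the isoperimetric problem
of \cite[Examples~3.6, 3.10 and 4.8]{MT}. By a \emph{solution} we mean, with
the choice fixed throughout a statement, an extremal, a weak local minimizer
or a global minimizer.

\begin{theorem}\label{thm:transfer}
For every time scale $\T$ with at least three points and every $d\geq0$
there is a time scale $\mathbb S$, with at least three points and at most
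$10d+4$ gaps, that has the following property. For all Lagrangians
\eqref{class} and every $H$, the set
\[
\{\cF[x]:x\text{ is a solution}\}
\]
is the same on $\T$ and on $\mathbb S$. For weak local and global minimizers
this remains true under any isoperimetric constraint $K(\cF[x])=0$.
\end{theorem}

\begin{proof}
Call $\T$ \emph{small} if $\T^\kappa$ has at most $d+1$ points. Since
$0\in\T^\kappa$, this happens exactly when $I_\T(t\pi^2)=0$ for some nonzero
$\pi\in\cP_d$. If $\T$ is small, take $\mathbb S=\T$. Otherwise
Theorem~\ref{thm:gaps} gives a $\cP_{2d+1}$-equivalent $\mathbb S$ with at
most $10d+4$ gaps. It is not small either, and in particular has at least
three points. It remains to show that, on time scales that are not small,
the sets in question depend only on $m_1,\dots,m_{2d}$.

On such a time scale $\cP_{d+1}$ embeds in $C_{rd}(\T^\kappa)$, which we
equip with the inner product $\langle u,w\rangle=I_\T(uw)$. For admissible
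$x$ write $x^\Delta=\pi+w$ with $\pi\in\cP_d$ and $w\perp\cP_d$, and put
$s=\langle w,w\rangle$. This defines a continuous map $\Theta(x)=(\pi,s)$
into
\[
X=\{\pi\in\cP_d:I_\T(\pi)=1\}\times[0,\infty).
\]
We have $\cF=F\circ\Theta$, where
\[
F_0(\pi,s)=I_\T(\pi^2)+s,\qquad F_i(\pi,s)=I_\T(p_i\pi+r_i).
\]
Both $X$ and $F$ depend on $\T$ only through $m_1,\dots,m_{2d}$.

There is a unit vector $e\perp\cP_d$, for instance in $\cP_{d+1}$. Any such
$e$ gives a continuous right inverse of $\Theta$, namely
\[
(\pi,s)\longmapsto\int_0^t\bigl(\pi(\tau)+\sqrt s\,e(\tau)\bigr)\Delta\tau.
\]
Every admissible $x$ lies in the image of one of these maps: take
$e=w/\sqrt s$ if $s>0$, and any $e$ if $s=0$. Consequently $\Theta$ is onto,
and $x$ is a weak local (respectively global) minimizer if and only if
$\Theta(x)$ is a local (respectively global) minimizer of $H\circ F$ on $X$.
The same argument applies with $X$ replaced by $\{K\circ F=0\}$.

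Finally, equation \eqref{EL} says that $2H_0'(\pi+w)+\sum_{i\geq1}H_i'p_i$
is constant on $\T^\kappa$, where the $H_i'$ are evaluated at $F(\pi,s)$.
Projecting onto $\cP_d$ and its orthogonal complement, we find that this is
equivalent to
\[
sH_0'=0\qquad\text{and}\qquad2H_0'\pi+\sum_{i\geq1}H_i'p_i\in\cP_0.
\]
These conditions involve only $(\pi,s)$ and $F$.
\end{proof}

\begin{remark}
For $d\geq2$ the number $10d+4$ cannot be replaced by one smaller than $d$.
Take $f_1=v\prod_{j=0}^{d-1}(t-j/d)$, $f_2=t$ and $\cL=\cF_1+\cF_2$. By
\eqref{EL}, extremals exist exactly when $\T\subset\frac1d\Z$. By
\eqref{gamma}, the value $\cF_2=\frac12(1-\frac1d)$ then occurs only on the
full grid, which has $d$ gaps.
\end{remark}

\begin{corollary}\label{cor:dec}
There is an algorithm that, given Lagrangians \eqref{class} and a rational
function $H$, all with rational coefficients, decides whether \eqref{vp} has
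a solution on every time scale with at least three points. It also decides
whether there is a solution on some such time scale.
\end{corollary}

\begin{proof}
For time scales that are not small, the proof of
Theorem~\ref{thm:transfer} expresses the existence of a solution by a
first-order formula in the moments. Not being small is also a first-order
condition on $m_1,\dots,m_{2d+1}$, and these moments range over the set
described in Corollary~\ref{cor:moments}. A small time scale has at most
$d+2$ points. For each number of points, $\cL$ is a rational function of the
points and of the values of $x$ at them. Both questions are thus first-order
sentences, and Tarski's theorem decides them.
\end{proof}

The analytic case of Theorem~\ref{thm:gaps} gives a version for more general
Lagrangians, one extremal at a time.

\begin{corollary}
Let the Lagrangians $f_i(t,v)$ be independent of $y$ and analytic near
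$[0,1]\times\R$. Let $\tilde x$ be an extremal on $\T$ and put
$f=\sum_iH_i'(\cF[\tilde x])f_i$. Assume that $f_{vv}>0$ on $[0,1]\times\R$
and that $f_v(t,\cdot)$ maps $\R$ onto $\R$ for each $t\in[0,1]$. Then some
time scale with finitely many gaps carries an extremal $x$ with
$\cF[x]=\cF[\tilde x]$.
\end{corollary}

\begin{proof}
By \eqref{EL}, $f_v(t,\tilde x^\Delta(t))=c$ on $\T^\kappa$. The equation
$f_v(t,u(t))=c$ defines an analytic function $u$ near $[0,1]$ that extends
$\tilde x^\Delta$. Apply Theorem~\ref{thm:gaps} to the span of $t$, $u$ and
the functions $f_i(t,u(t))$. The resulting time scale has $m_1>0$, hence at
least three points. On it, $x(t)=\int_0^tu(\tau)\Delta\tau$ is admissible,
has $\cF[x]=\cF[\tilde x]$ and satisfies \eqref{EL}.
\end{proof}

\begin{example}
We solve problem \eqref{product} on all time scales. Put
$Y=\int_0^1tx^\Delta\Delta t$ and $\omega=m_2-m_1^2>0$. Among admissible
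functions with a given $Y$, the integral $\cF_0$ is least for the function
$x_Y$ with
\[
x_Y^\Delta(t)=1+\frac{(Y-m_1)(t-m_1)}{\omega}.
\]
The corresponding value of the product is
\[
\psi(Y)=\cL[x_Y]=\frac{Y(Y^2-2m_1Y+m_2)}{\omega}.
\]
Equation \eqref{EL} reads $2Yx^\Delta+\cF_0t=\text{const}$. Since
$\cF_0\geq1$, it forces $Y\neq0$, and it holds exactly when $x=x_Y$ and
\[
\omega\psi'(Y)=3Y^2-4m_1Y+m_2=0.
\]
The real roots of this equation are positive, and $\cL[x]\geq\psi(Y)$ for
$Y>0$. Therefore an extremal exists if and only if $4m_1^2\geq3m_2$, and a
weak local minimizer exists if and only if $4m_1^2>3m_2$. In terms of the
equivalent gap \eqref{onegap}, the last condition is
\[
\ell>0\qquad\text{and}\qquad3a>(1-\ell)(2+\ell).
\]
On $[0,1]$ the root is double, so the candidate $2t-t^2$ found in \cite{MT}
is neither a local minimizer nor a local maximizer. On the uniform grid of
step $h\leq\frac12$ we have $4m_1^2-3m_2=-\frac12h(1-h)$, so there is no
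extremal. On $\{0,c,1\}$ a weak local minimizer exists exactly when
$c<\frac14$.
\end{example}

\section{Problems with $x^\sigma$}
\label{sec:with}

In this section $\cF[x]$ is the vector of the integrals
\begin{equation}\label{affine}
\int_0^1t^j\Delta t,\qquad\int_0^1t^jx^\Delta(t)\Delta t,\qquad
\int_0^1t^jx^\sigma(t)\Delta t,\qquad0\leq j\leq d.
\end{equation}
On $\T=[0,1]$ the third family adds nothing to \eqref{class}, because
$(j+1)\int_0^1t^jx\,dt=1-\int_0^1t^{j+1}x'\,dt$. When the time scale varies,
it allows us to encode Diophantine equations.

\begin{theorem}\label{thm:und}
From a polynomial $D\in\Z[X_1,\dots,X_\nu]$, $\nu\geq1$, one can compute a
polynomial $H$ with rational coefficients in the integrals \eqref{affine},
with $d=27\nu$, such that:
\begin{itemize}
\item[(i)] if $D$ has no zero in $\Z^\nu$, then $\cL$ has a global minimizer
on every time scale with at least three points;
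\item[(ii)] if $D$ has a zero in $\Z^\nu$, then on some finite time scale
with at least three points $\cL$ has no extremal.
\end{itemize}
\end{theorem}

The integers will be the positions of $k=3\nu$ holes in a uniform grid. We
first set up equations that recognize such grids. Define the symmetric
polynomial
\[
\widetilde D(\alpha_1,\dots,\alpha_k)=\prod_\tau
D\Bigl(\bigl(\alpha_{\tau(3i-2)}-2\alpha_{\tau(3i-1)}
+\alpha_{\tau(3i)}\bigr)_{i=1}^\nu\Bigr),
\]
where $\tau$ runs over the permutations of $\{1,\dots,k\}$. An integer zero
of $\widetilde D$ gives an integer zero of $D$. Conversely, every integer is
a difference of two integers that are at least $2$. So an integer zero of $D$
gives an integer zero of $\widetilde D$ with
\begin{equation}\label{spaced}
\alpha_1\geq0,\qquad\alpha_{j+1}\geq\alpha_j+2\quad(1\leq j<k).
\end{equation}

Let $\T$ be a time scale and $h\neq0$ a real number. For a polynomial $U$
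put
\[
\delta_hU(t)=\frac{U(t+h)-U(t)}{h},\qquad e_U=U^\Delta-\delta_hU.
\]
For admissible $x$, integration by parts gives
\begin{align}
\Lambda(U)&:=\int_0^1e_U\,\Delta t
=U(1)-U(0)-\int_0^1\delta_hU\,\Delta t,\label{Lambda}\\
\Lambda_x(U)&:=\int_0^1e_Ux^\sigma\Delta t
=U(1)-\int_0^1Ux^\Delta\Delta t-\int_0^1(\delta_hU)x^\sigma\Delta t.
\label{Lambdax}
\end{align}
The leading term of $\delta_h^2t^{i+2}$ in $t$ is $(i+2)(i+1)t^i$. Hence we
can compute $U_i\in\Q[h,t]$, of degree $i+2$ in $t$, with
$\delta_h^2U_i=t^i$. Define complex numbers $c_1,\dots,c_k$, up to order, by
their power sums:
\begin{equation}\label{cj}
h^2\sum_{j=1}^kc_j^i=\Lambda(U_i),\qquad i=1,\dots,k.
\end{equation}
By Newton's identities, each symmetric polynomial in the $c_j$ with
coefficients in $\Q[h,h^{-1}]$ is a computable polynomial over $\Q$ in $h$,
$h^{-1}$ and $m_1,\dots,m_{k+1}$. In particular it is real. This applies to
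the coefficients of
\[
B(t)=\prod_{j=1}^k(t-c_j)(t-c_j-h)(t-c_j-2h).
\]
We consider three conditions on the pair $(\T,h)$:
\begin{itemize}
\item[(C1)] $\Lambda_x(t^iB)=0$ for $i=0,1,2$ and all admissible $x$;
\item[(C2)] $\Lambda(U)-h^2\sum_j\delta_h^2U(c_j)=0$ for
$U=1,t,\dots,t^{9k}$;
\item[(C3)] $\widetilde D(c_1/h,\dots,c_k/h)=0$.
\end{itemize}

\begin{lemma}\label{lem:code}
If $D$ has an integer zero, then \textup{(C1)--(C3)} hold for some $h>0$ and
some finite $\T$ with at least four points. Conversely, if they hold for some
real $h\neq0$ and some $\T$ with at least three points, then $D$ has an
integer zero.
\end{lemma}

\begin{proof}
Take an integer zero of $\widetilde D$ that satisfies \eqref{spaced}. Put
$h=1/(\alpha_k+2)$, and let $\T$ be the grid $h\Z\cap[0,1]$ with the points
$(\alpha_j+1)h$ removed. It has at least $k+1\geq4$ points. At the points
$\alpha_jh$ we have $\mu=2h$ and $e_U=\frac h2\delta_h^2U$. At all other
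points of $\T^\kappa$ we have $\mu=h$ and $e_U=0$. Hence
$\Lambda(U)=h^2\sum_j\delta_h^2U(\alpha_jh)$ for every polynomial $U$. By
\eqref{cj}, $c_j=\alpha_jh$ up to order, and (C2) and (C3) follow. The
polynomial $U=t^iB$ vanishes at $c_j$, $c_j+h$ and $c_j+2h$, so $e_U=0$ on
$\T^\kappa$. This gives (C1).

Conversely, assume (C1)--(C3). We first show that $\T$ is finite. Let $U=QB$
with $Q\in\cP_2$, and let $G(t)=\int_0^te_U\,\Delta\tau$. By (C1),
\[
G(1)-\int_0^1Gx^\Delta\Delta t=0
\]
for all admissible $x$. Lemma~\ref{lem:DR} gives $G=G(0)=0$ on $\T^\kappa$,
and then $G(1)=0$ as well. Thus $e_U=G^\Delta=0$ on $\T^\kappa$.

Fix $t\in\T^\kappa$ and choose $Q(s)=(s-t-h)(s-\sigma(t))$. Whether or not
$\mu(t)=0$, we have $U^\Delta(t)=-hB(t)$ and $\delta_hU(t)=-\mu(t)B(t)$.
Therefore
\[
(\mu(t)-h)B(t)=0\qquad\text{for all }t\in\T^\kappa.
\]
So the set $A=\{t\in\T^\kappa:\mu(t)\neq h\}$ consists of roots of $B$, and
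has at most $3k$ elements. Only finitely many points can have graininess
$h\neq0$. Hence $\T$ is finite.

The identity in (C2) can now be written as
\begin{equation}\label{identity}
U(1)-U(0)-\sum_{t\in\T^\kappa}\mu(t)\delta_hU(t)
=h^2\sum_{j=1}^k\delta_h^2U(c_j).
\end{equation}
Both sides make sense for an arbitrary function
$U:\mathbb C\to\mathbb C$. By telescoping, the left side equals
\[
\sum_{t\in A}\bigl(U(\sigma(t))-U(t)-\mu(t)\delta_hU(t)\bigr).
\]
Thus \eqref{identity} is a linear relation between the values of $U$ at no
more than $9k$ points: the roots of $B$, and the points $\sigma(t)$ and $t+h$
with $t\in A$. By (C2) and Lagrange interpolation, it holds for every
function $U$.

Taking for $U$ the indicator function of $h\Z$, we get $1\in h\Z$. Let
$C\neq h\Z$ be a coset of $h\Z$ in $\mathbb C$, and let $\chi$ be its
indicator function. Then $\chi(0)=\chi(1)=0$. For $U=t\chi$ we have
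$\delta_hU=\chi$ and $\delta_h^2U=0$, so \eqref{identity} gives
$\sum_{t\in C\cap\T^\kappa}\mu(t)=0$. Hence $C$ does not meet $\T$. For
$U=t^2\chi$ the left side of \eqref{identity} is therefore zero, while the
right side is $2h^2\sum_j\chi(c_j)$. So no $c_j$ lies in $C$. We conclude
that all $c_j/h$ are integers, and (C3) gives an integer zero of $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
By \eqref{Lambda} and \eqref{Lambdax}, the left sides in (C1)--(C3) are
polynomials over $\Q$ in $h$, $h^{-1}$ and the integrals \eqref{affine} with
$d=9k=27\nu$. Clear the denominators by a power of $h$ and add the squares.
We obtain a nonnegative polynomial $R(h,\cF)$ over $\Q$. For real $h\neq0$,
conditions (C1)--(C3) hold if and only if $R(h,\cF[x])=0$ for all admissible
$x$.

We next eliminate $h$. For $U=t^2$, condition (C2) reads
\begin{equation}\label{quadratic}
2kh^2+h=\gamma,\qquad\gamma=1-2m_1.
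\end{equation}
By \eqref{gamma}, the roots $h_+$ and $h_-$ of this equation are real, and
both are nonzero unless $\T=[0,1]$. The product
\[
W=R(h_+,\cF)\,R(h_-,\cF)
\]
is symmetric in $h_+$ and $h_-$. It is therefore a computable polynomial over
$\Q$ in $\cF$, and it is nonnegative on admissible functions. Put
\[
Y_1=\int_0^1tx^\Delta\Delta t,\qquad Y_2=\int_0^1t^2x^\Delta\Delta t,\qquad
\Psi=Y_1^2+(Y_1^2Y_2-Y_1-1)^2.
\]
The polynomial $\Psi$, a variant of a familiar calculus example, has no
critical point in $\R^2$. Indeed, $\partial\Psi/\partial Y_1=2$ when $Y_1=0$.
When $Y_1\neq0$, the equation $\partial\Psi/\partial Y_2=0$ makes the bracket
vanish, and then $\partial\Psi/\partial Y_1=2Y_1\neq0$. We define $H$ by
\[
\cL=\gamma\,(1-Y_1^2W)^2\,\Psi.
\]

(i) Since $\cL\geq0$, it suffices to find a zero of $\cL$. If $\T=[0,1]$,
then $\cL$ vanishes identically. Let $\T\neq[0,1]$. The map $\cF$ is affine,
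so it sends the admissible functions onto an affine subspace $\mathcal A$ of
a Euclidean space. By Lemma~\ref{lem:code}, neither factor of $W$ vanishes
identically on $\mathcal A$. By Lemma~\ref{lem:DR}, the affine function $Y_1$
is not constant on $\mathcal A$, and so it has a zero there. Polynomial
functions on $\mathcal A$ form an integral domain. Hence $Y_1^2W$ is a
nonnegative polynomial on $\mathcal A$ that vanishes somewhere but not
everywhere. It is then unbounded and takes the value $1$. At such a point
$\cL=0$.

(ii) Take $\T$ and $h$ from the first part of Lemma~\ref{lem:code}. Then $h$
is a root of \eqref{quadratic}, so $W=0$ on all admissible functions. Thus
$\cL=\gamma\Psi$, with $\gamma>0$. The set $\T^\kappa$ has at least three
points, so $1,t,t^2$ are linearly independent on it. Consequently the affine
map $x\mapsto(Y_1,Y_2)$ sends the admissible functions onto $\R^2$. An
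extremal would give a critical point of $\Psi$, and there is none.
\end{proof}

\begin{corollary}\label{cor:und}
Fix the integrals \eqref{affine} with $d=297$. No algorithm decides, given a
polynomial $H$ with rational coefficients, whether $\cL$ has an extremal on
every time scale with at least three points. The same holds for weak local
minimizers and for global minimizers. All three statements remain true if
only finite time scales are considered.
\end{corollary}

\begin{proof}
Global minimizers are weak local minimizers, and these are extremals. By
Theorem~\ref{thm:und} with $\nu=11$, any of these algorithms would decide
whether $D$ has a zero in $\Z^{11}$, contrary to \cite{Sun}.
\end{proof}

\begin{remark}
For time scales with a prescribed finite number of points, Tarski's theorem
does decide these questions. So the size of the smallest finite time scale
without an extremal, when there is one, is not bounded by any computable
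function of $H$.
\end{remark}

\begin{example}
The conclusion of Theorem~\ref{thm:transfer} fails, for any bound on the
number of gaps, already when the coefficients of $x^\sigma$ have degree one.
Consider
\[
\cL[x]=\int_0^1\bigl(t^2x^\Delta+2tx^\sigma\bigr)\Delta t
+\left(1-2\int_0^1t\,\Delta t\right)\left(1+\int_0^1x^\sigma\Delta t\right).
\]
Since $(t^2)^\Delta=2t+\mu$, integration by parts gives
\[
\cL[x]=1+\gamma+\int_0^1(\gamma-\mu)x^\sigma\Delta t.
\]
An extremal exists exactly when $\int_0^t(\gamma-\mu)\Delta\tau$ is constant
on $\T^\kappa$. This integral vanishes at $t=0$ and, by \eqref{gamma}, at
$t=1$. The condition is thus $\mu=\gamma$ on $\T^\kappa$, which means that
$\T$ is $[0,1]$ or a uniform grid. In that case $\cL=1+\gamma$ identically.
For each integer $n\geq2$, an extremal with $\cL=1+\frac1n$ therefore exists
on exactly one time scale, the uniform grid with $n$ gaps.
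\end{example}

\end{document}
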